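\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Rad}{\mathcal{R}_{\mathcal{S}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\heff}{h_{\mathrm{eff}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Role of Width in Initialization-Dependent\\ Generalization of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalization bounds that measure a ReLU network by its Frobenius distance from initialization have so far depended on the number of hidden units, polynomially or logarithmically. We remove this dependence for two layer networks. For a fixed number of classes our bound has no logarithmic factor in the width, the dimension, the sample size or the norms, and the underlying Rademacher estimate is optimal up to a constant. For a single output it extends to every Lipschitz activation. We then show that no such bound exists for three layers. With all norms at most one, three layer ReLU networks of width $h$ can shatter $h^{1-\epsilon}/\gamma^2$ points with margin $\gamma$, for every $\gamma$ below an inverse power of $\ln h$. This nearly matches the known upper bound.
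\end{abstract}

\section{Introduction}

Wide neural networks often generalize well although they have far more parameters than training examples. Their hidden weights also tend to stay close to their initial values, which suggests measuring capacity by the distance from initialization. Neyshabur, Li, Bhojanapalli, LeCun and Srebro~\cite{NLBLS} proved a bound of this kind for two layer ReLU networks $x\mapsto V[Ux]_+$ with $h$ hidden units, $c$ outputs and initialization $U^0$. On $m$ examples with data matrix $X$, their Theorem~2 bounds the gap between the test error and the empirical $\gamma$-margin loss by
\begin{equation}\label{eq:old}
\tilde O\left(\frac{\sqrt c\,\norm{V}_F\left(\norm{U-U^0}_F\norm{X}_F+\norm{U^0X}_F\right)}{\gamma m}+\sqrt{\frac hm}\right).
\end{equation}
The last term makes the bound vacuous once $h\ge m$, however small the norms are.

Later work weakened the dependence on $h$. Vardi, Shamir and Srebro~\cite{VSS} gave a width-independent bound for Lipschitz activations when $U^0=0$, and asked about general $U^0$. Daniely and Granot~\cite{DG24} obtained a polylogarithmic dependence on $h$. Lei and Xie~\cite{LX} reduced it to $\sqrt{\ln h}$ and replaced the product of Frobenius norms by a path norm. Magen and Shamir~\cite{MS} removed the width for smooth activations, and left open whether smoothness is needed. For deep networks, Daniely and Granot~\cite{DG19} proved strong bounds for certain smooth activations, and in~\cite{DG24} they conjectured similar bounds for all Lipschitz ones. Does the capacity of a ReLU network near its initialization depend on the width at all? We show that it does not with two layers, and that it does with three.

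\textbf{Contributions:}
\begin{itemize}
\item We prove a generalization bound for two layer ReLU networks in which $h$ does not appear (Theorems~\ref{thm:rad} and~\ref{thm:gen}). It removes the additive term and the hidden logarithms from~\eqref{eq:old}, and replaces $\sqrt c$ by $\min\{\sqrt c,\ln^2(2m)\}$.
\item For a single output we extend the Rademacher bound to all Lipschitz activations (Theorem~\ref{thm:lip}), which answers the question of Magen and Shamir. The width in the bound of Lei and Xie is replaced by an effective width that is controlled by norms.
\item We prove that three layer ReLU networks require a nearly linear dependence of the sample size on the width (Theorem~\ref{thm:three} and Corollary~\ref{cor:three}). In particular, the deep network bound of Daniely and Granot fails for ReLU.
\end{itemize}

\subsection{Preliminaries}

A two layer network is a function $f(x)=V[Ux]_+$ with $U\in\R^{h\times d}$ and $V\in\R^{c\times h}$. We write $u_j$ for row $j$ of $U$, $v_j$ for column $j$ of $V$, and $f_k$ for output $k$. The reference matrix $U^0$ is arbitrary, but is fixed before the sample $\calS=\{(x_i,y_i)\}_{i=1}^m$ is drawn. The matrix $X\in\R^{d\times m}$ has columns $x_i$. The norm $\norm{\cdot}_2$ is Euclidean for vectors and spectral for matrices. The letter $C$ denotes a universal constant, which may change between occurrences.

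For $c\ge2$, the margin and the ramp loss are
\[
\mu(f(x),y)=f_y(x)-\max_{k\ne y}f_k(x),\qquad
\ell_\gamma(f(x),y)=\min\left\{1,\,[1-\mu(f(x),y)/\gamma]_+\right\}.
\]
As a function of $f(x)$, the loss is $\sqrt2/\gamma$-Lipschitz in $\ell_2$ and $2/\gamma$-Lipschitz in $\ell_\infty$. Its sample average is $\hat L_\gamma(f)$, and the test error is $L_0(f)=\Prob[\mu(f(x),y)\le0]$.

\section{Generalization of Two Layer ReLU Networks}

With $\xi_1,\dots,\xi_m$ independent uniform signs, the Rademacher complexity of a real-valued class $\calH$ is
\[
\Rad(\calH)=\frac1m\E_\xi\sup_{g\in\calH}\sum_{i=1}^m\xi_ig(x_i,y_i).
\]
If the functions take values in $[0,1]$, then with probability at least $1-\delta$ over an i.i.d.\ sample, every $g\in\calH$ satisfies \cite[Theorem 3.1]{MRT}
\begin{equation}\label{eq:standard}
\E g\le\frac1m\sum_{i=1}^mg(x_i,y_i)+2\,\E_\calS\Rad(\calH)+\sqrt{\frac{\ln(1/\delta)}{2m}}.
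\end{equation}

\subsection{The Function Class}

Neyshabur et al.\ prescribe bounds $\norm{v_j}_2\le\alpha_j$ and $\norm{u_j-u_j^0}_2\le\beta_j$ for each unit. Their term $\sqrt{h/m}$ comes from a union bound over these $2h$ numbers. We prescribe only two numbers. Define the path norm relative to $U^0$ by
\[
\kappa(V,U)=\sum_{j=1}^h\norm{v_j}_2\norm{u_j-u_j^0}_2\ \le\ \norm{V}_F\norm{U-U^0}_F,
\]
and for $P,A>0$ let
\[
\calF_{P,A}=\left\{x\mapsto V[Ux]_+\ \middle|\ \kappa(V,U)\le P,\ \norm{V}_F\le A\right\}.
\]
For $U^0=0$ and $c=1$, this is the usual path norm~\cite{NTS}. Lei and Xie~\cite{LX} use the same quantity with the larger $\norm{v_j}_1$ in place of $\norm{v_j}_2$.

\subsection{Generalization Bound}

Throughout, $\Lambda=\min\{\sqrt c,\ \ln^2(2m)\}$.

\begin{theorem}\label{thm:rad}
For every sample $\calS$, every $U^0$, every $c\ge2$ and all $P,A,\gamma>0$,
\[
\Rad(\ell_\gamma\circ\calF_{P,A})\le C\Lambda\,\frac{P\norm{X}_F+A\norm{U^0X}_F}{\gamma m}.
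\]
For $c=1$ we have $\Rad(\calF_{P,A})\le\left(14P\norm{X}_F+2A\norm{U^0X}_F\right)/m$.
\end{theorem}

All proofs are in Appendix~\ref{sec:proofs}. The difficulty is that a network can spend its whole path norm on whichever unit correlates best with the random signs. A maximum over $h$ differently initialized units normally costs $\sqrt{\ln h}$. We avoid this maximum by writing
\begin{equation}\label{eq:split}
[z+t]_+=[z]_++[t]_++\phi_z(t),\qquad
\phi_z(t)=\begin{cases}-\min\{|z|,|t|\}&zt<0,\\0&zt\ge0,\end{cases}
\end{equation}
where $z$ is the initial preactivation and $t$ is its change. The first term is a fixed feature. The second ranges over the same class for every unit, so nothing is gained by choosing among units. The third depends on the unit, but is bounded by $|z|$ however far the unit moves. Its fluctuations are therefore square summable over the units, with a total controlled by $\norm{U^0X}_F$.

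The next theorem holds for all networks at once, and makes no assumption on the data distribution.

\begin{theorem}\label{thm:gen}
Fix $h\ge1$, $c\ge2$, $\gamma>0$, $\delta\in(0,1)$ and $U^0\in\R^{h\times d}$. With probability at least $1-\delta$ over an i.i.d.\ sample of size $m$, every network $f(x)=V[Ux]_+$ satisfies
\[
L_0(f)\le\hat L_\gamma(f)+C\Lambda\,\frac{\kappa(V,U)\norm{X}_F+\norm{V}_F\norm{U^0X}_F}{\gamma m}+C\sqrt{\frac{\ln(2/\delta)}{m}}.
\]
In particular, this holds with $\norm{V}_F\norm{U-U^0}_F$ in place of $\kappa(V,U)$.
\end{theorem}

\subsection{Comparison with Existing Results}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|l|l|}
\hline
\#&Reference&Setting&Measure\\\hline
(1)&Neyshabur et al.~\cite{NLBLS}&ReLU&$\tilde O(A(R+S)+\sqrt h)$\\\hline
(2)&Vardi et al.~\cite{VSS}&Lipschitz, $U^0=0$&$O(AR\ln^{3/2}m)$\\\hline
(3)&Daniely and Granot~\cite{DG24}&Lipschitz&$\tilde O(A(R+S))$, with logarithms of $h$\\\hline
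(4)&Magen and Shamir~\cite{MS}&smooth&$\tilde O(1+A(R+S+RS))$, free of $h$\\\hline
(5)&Lei and Xie~\cite{LX}&Lipschitz&$O(A(R\sqrt{\ln h}+S))$\\\hline
(6)&Theorems~\ref{thm:rad} and~\ref{thm:lip}&Lipschitz&$O(A(R+S))$\\\hline
\end{tabular}
\caption{\small Two layer bounds, multiplied by $\sqrt m$, for one output, constant margin, $\norm{x}_2\le1$, $\norm{V}_F\le A$, $\norm{U-U^0}_F\le R$ and $\norm{U^0}_2\le S$. Activations vanish at zero.}
\label{tab}
\end{table}

Table~\ref{tab} lists the closest results. Up to a universal constant, Theorem~\ref{thm:gen} is at least as strong as~\eqref{eq:old} for every network. Neyshabur et al.\ also give a variant without the additive term, but it replaces the Frobenius norms by quantities that can be larger by a factor of order $\sqrt h$.

The strongest previous bound is that of Lei and Xie. For ReLU and $c=1$, on the class of Table~\ref{tab}, it reads
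\begin{equation}\label{eq:LX}
m\Rad\le A\norm{[U^0X]_+}_F+CAR\left(\norm{X}_F+\norm{X}_2\sqrt{\ln(2h)}\right),
\end{equation}
and for $c$ outputs it grows as $\sqrt c$. Theorem~\ref{thm:rad} stays bounded as $h$ and $c$ tend to infinity. Its initialization term $\norm{U^0X}_F$ can exceed the term $\norm{[U^0X]_+}_F$ in~\eqref{eq:LX}. Theorem~\ref{thm:lip} below recovers the smaller term and implies~\eqref{eq:LX}. Like Lei and Xie, we split the possible displacements of a unit into dyadic shells. The new step is to do so only for the bounded remainder in~\eqref{eq:split}. To reduce the dependence on $c$ we use $\ell_\infty$ covers of example and class pairs, as Lei, Dogan, Zhou and Kloft~\cite{LDZK} did for linear classifiers.

\section{Lower Bounds}

\subsection{Two Layer Networks}

The following bound holds on every sample. It adapts the lower bound of Lei and Xie~\cite{LX} to our class, and we include it to show that Theorem~\ref{thm:rad} is tight.

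\begin{theorem}\label{thm:lower}
For $c=1$, every $\calS$, every $U^0$ and all $P,A>0$,
\[
\Rad(\calF_{P,A})\ge\frac{P\norm{X}_F+A\norm{[U^0X]_+}_F}{5m}.
\]
\end{theorem}

Standard initializations give $U^0$ and $-U^0$ the same distribution. Then $\E\norm{[U^0X]_+}_F\ge\frac12\E\norm{U^0X}_F$. For every sample and every width, Theorems~\ref{thm:rad} and~\ref{thm:lower} thus give
\[
\E_{U^0}\Rad(\calF_{P,A})=\Theta\left(\frac{P\norm{X}_F+A\,\E\norm{U^0X}_F}{m}\right).
\]
With many classes, the factor $\Lambda$ cannot be replaced by a constant. The next theorem shows that a factor of order $\sqrt{\ln c}$ can be necessary.

\begin{theorem}\label{thm:classes}
Let $s\ge1$ be an integer, $c=4^s+1$ and $m=s^24^s$. There are $\calS,U^0,P,A,\gamma$ with
\[
\Rad(\ell_\gamma\circ\calF_{P,A})=\frac12=\frac{\sqrt s}{24}\cdot\frac{P\norm{X}_F+A\norm{U^0X}_F}{\gamma m}.
\]
\end{theorem}

\subsection{Three Layer Networks}

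A \emph{normalized three layer class of width $h$} is a class
\[
\left\{x\mapsto\ip{v}{[W[Ux]_+]_+}\ \middle|\ \norm{U-U^0}_F\le1,\ \norm{U}_2\le1\right\},
\]
where $v,W,U^0$ are fixed, $\norm{v}_2,\norm{W}_2,\norm{U^0}_2\le1$, and each hidden layer has at most $h$ units. Only the first layer is trained. The class \emph{$\gamma$-shatters} $x_1,\dots,x_M$ if, for every $y\in\{\pm1\}^M$, some member $f$ has $y_if(x_i)\ge\gamma$ for all $i$.

\begin{theorem}\label{thm:three}
Let $q\ge4$ be a power of two and let $r,K\ge1$ be integers. There is a normalized three layer class of width $2q^{r+1}$ that $\gamma$-shatters $M$ points of the unit ball of $\R^{6q^r+K}$, where
\[
M=K\left\lfloor\frac12\binom{r+q-2}{r}\right\rfloor,\qquad\gamma=\frac1{90\,q^3\sqrt K}.
\]
\end{theorem}

The displacement $U-U^0$ stores the Fourier transform of a Reed--Muller encoding of the labels. The first hidden layer multiplies it by a character supplied by the input, which translates the codeword. The second hidden layer runs the local decoder of the code along all lines at once. Each query of that decoder is uniformly distributed, and this keeps the spectral norm of $W$ small.

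\begin{corollary}\label{cor:three}
\textup{(a)} For every $\epsilon\in(0,1)$, all sufficiently large $h$ and every $0<\gamma\le(\ln h)^{-7/\epsilon}$, some normalized three layer class of width $h$ $\gamma$-shatters at least $h^{1-\epsilon}/\gamma^2$ points of the unit ball, in dimension at most $h+\gamma^{-2}$.

\textup{(b)} For every $p\ge1$ there is $\gamma_p>0$ such that, for all sufficiently large $h$, some normalized three layer class of width $h$ $\gamma_p$-shatters at least $(\ln h)^p$ points of the unit ball.
\end{corollary}

Take the uniform distribution on $M$ shattered points, all labeled $+1$. For any sample of size at most $M/2$, some network in the class has margin $\gamma$ on the sample and test error at least $1/2$. Part (b) therefore rules out any bound in these norms that is polylogarithmic in the width, whatever its dependence on the norms and the margin.

\paragraph{Comparison with existing results.}
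The rows of $U-U^0$ have norms summing to at most $\sqrt h$. The bound of Bartlett, Foster and Telgarsky~\cite{BFT} hence gives sample complexity $\tilde O(h/\gamma^2)$ for these classes. Part (a) shows that both exponents are simultaneously optimal.

Magen and Shamir~\cite{MS} proved that $x\mapsto g(Ux)$ has no size-independent bound for a specially designed Lipschitz function $g$ of the whole hidden vector. We borrow their idea of letting $U^0x$ identify the example while $U-U^0$ carries the labeling. The new point is that ordinary ReLU layers of bounded spectral norm can do the decoding. Shamir~\cite{Sh} recently proved a width-independent bound for deep networks under Frobenius and spectral constraints, and noted that the proof does not readily extend to nonzero reference matrices. By Corollary~\ref{cor:three}, no such extension exists if the reference matrices are controlled only in spectral norm.

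For sigmoid and softplus networks of constant depth and width $d$, with inputs in $[-1,1]^d$ and bounded spectral norms and Frobenius distances, Daniely and Granot~\cite{DG19} showed that $\tilde O(d)$ examples suffice for constant accuracy. To compare, use part (a) with $d=2h$ and $\gamma=C\sqrt{(\ln h)/h}$, and keep at most $h^2$ points. A random rotation places all of them in $[-\gamma,\gamma]^d$ with positive probability, and changes none of the norms. Dividing the inputs by $\gamma$ gives at least $h^{2-2\epsilon}$ points of $[-1,1]^d$ that are shattered with margin one. So the extension to Lipschitz activations conjectured in~\cite{DG24} fails for ReLU at depth three.

The Reed--Muller decoder we use is classical; see~\cite{Y}. Bri\"et, Naor and Regev~\cite{BNR} used locally decodable codes in a related way to obtain lower bounds in Banach space geometry.

\section{Generalization for Arbitrary Lipschitz Activations}

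We return to two layers and take $c=1$. For an activation $\sigma$ and $R\in(0,\infty]$, let
\[
\calF^\sigma_{P,A,R}=\left\{x\mapsto V\sigma(Ux)\ \middle|\ \kappa(V,U)\le P,\ \norm{V}_F\le A,\ \max_j\norm{u_j-u_j^0}_2\le R\right\}.
\]
For $X\ne0$, define the effective width
\[
\heff=\frac{A^2}{P^2}\sum_{j=1}^h\min\left\{R^2,\ \frac{\norm{u_j^0X}_2^2}{\norm{X}_F^2}\right\}.
\]

\begin{theorem}\label{thm:lip}
If $\sigma$ is $1$-Lipschitz and $\max_i\norm{x_i}_2\le B$, then
\[
m\Rad(\calF^\sigma_{P,A,R})\le A\norm{\sigma(U^0X)}_F+P\left(CB\sqrt m+12\norm{X}_2\sqrt{\ln(1+\heff)}\right).
\]
For ReLU, $CB\sqrt m$ can be replaced by $28\norm{X}_F$.
\end{theorem}

The class defined by $\norm{V}_F\le A$ and $\norm{U-U^0}_F\le R$ is contained in $\calF^\sigma_{AR,A,R}$, for which
\[
\heff\le\min\left\{h,\ \norm{U^0}_2^2/R^2\right\}.
\]
The first estimate recovers~\eqref{eq:LX}. The second, with $\ln(1+t)\le t$, gives the following.

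\begin{corollary}
Let $\sigma$ be $1$-Lipschitz with $\sigma(0)=0$. On inputs of norm at most $B$, the single output networks with $\norm{V}_F\le A$ and $\norm{U-U^0}_F\le R$ have Rademacher complexity at most $CAB(R+\norm{U^0}_2)/\sqrt m$.
\end{corollary}

The term containing $\heff$ cannot be dropped, even for ReLU. Take $x_i=(e_i,1)$, and one unit $u_T^0=(-\one_{[m]\setminus T},0)$ for each $T\subseteq[m]$. Then $[U^0X]_+=0$ and $\norm{X}_F=\sqrt{2m}$. Adding $(0,1)$ to unit $T$ makes it compute the indicator of $T$. Hence $m\Rad\ge m/2$ for $P=A=R=1$, which matches Theorem~\ref{thm:lip} up to a constant.

\section{Discussion}

Near an initialization of bounded spectral norm, the width plays no role in the worst-case capacity of two layer networks, while with three layers the capacity can grow almost linearly with it. Two quantitative gaps remain. When the number of classes is unrestricted, the best factor in Theorem~\ref{thm:rad} lies between the orders $\sqrt{\ln m}$ and $\ln^2m$. For three layers and a fixed margin, we do not know whether the number of shattered points can be polynomial in $h$.

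We have not optimized constants, and we make no claim about numerical values on trained networks, whose norms may themselves vary with the width. The three layer construction uses a designed initialization. It would be interesting to know whether a random initialization admits a better bound.

\begin{thebibliography}{99}\small
\bibitem{ABCH} N.~Alon, S.~Ben-David, N.~Cesa-Bianchi and D.~Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM}, 1997.
\bibitem{AB} M.~Anthony and P.~Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge, 1999.
\bibitem{BFT} P.~Bartlett, D.~Foster and M.~Telgarsky. Spectrally-normalized margin bounds for neural networks. \emph{NeurIPS}, 2017.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{BNR} J.~Bri\"et, A.~Naor and O.~Regev. Locally decodable codes and the failure of cotype for projective tensor products. \emph{Electron. Res. Announc. Math. Sci.}, 2012.
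\bibitem{DG19} A.~Daniely and E.~Granot. Generalization bounds for neural networks via approximate description length. \emph{NeurIPS}, 2019.
\bibitem{DG24} A.~Daniely and E.~Granot. On the sample complexity of two-layer networks: Lipschitz vs.\ element-wise Lipschitz activation. \emph{ALT}, 2024.
\bibitem{GRS} N.~Golowich, A.~Rakhlin and O.~Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
\bibitem{LO} R.~Lata{\l}a and K.~Oleszkiewicz. On the best constant in the Khinchin--Kahane inequality. \emph{Studia Math.}, 1994.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LDZK} Y.~Lei, \"U.~Dogan, D.-X.~Zhou and M.~Kloft. Data-dependent generalization bounds for multi-class classification. \emph{IEEE Trans. Inform. Theory}, 2019.
\bibitem{LX} Y.~Lei and Y.~Xie. Towards initialization-dependent and non-vacuous generalization bounds for overparameterized shallow neural networks. arXiv:2604.00505, 2026.
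\bibitem{Lu} O.~B.~Lupanov. On rectifier and switching-and-rectifier schemes. \emph{Dokl. Akad. Nauk SSSR}, 1956.
\bibitem{MS} R.~Magen and O.~Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. \emph{NeurIPS}, 2023.
\bibitem{Ma} A.~Maurer. A vector-contraction inequality for Rademacher complexities. \emph{ALT}, 2016.
\bibitem{MRT} M.~Mohri, A.~Rostamizadeh and A.~Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, 2012.
\bibitem{NLBLS} B.~Neyshabur, Z.~Li, S.~Bhojanapalli, Y.~LeCun and N.~Srebro. Towards understanding the role of over-parametrization in generalization of neural networks. arXiv:1805.12076, 2018.
\bibitem{NTS} B.~Neyshabur, R.~Tomioka and N.~Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.
\bibitem{SB} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge, 2014.
\bibitem{Sh} O.~Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
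\bibitem{T} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{VSS} G.~Vardi, O.~Shamir and N.~Srebro. The sample complexity of one-hidden-layer neural networks. \emph{NeurIPS}, 2022.
\bibitem{Y} S.~Yekhanin. Locally decodable codes. \emph{Found. Trends Theor. Comput. Sci.}, 2012.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:rad}}

We use the following known facts. In each, $T$ is a bounded set.

\begin{description}
\item[Contraction] (\cite[Lemma 26.9]{SB}, \cite[Theorem 4.12]{LT}). If $T\subset\R^m$ and the $\phi_i$ are $1$-Lipschitz with $\phi_i(0)=0$, then
\[
\E\sup_{t\in T}\sum_i\xi_i\phi_i(t_i)\le\E\sup_{t\in T}\ip{\xi}{t},\qquad
\E\sup_{t\in T}\Big|\sum_i\xi_i\phi_i(t_i)\Big|^2\le4\,\E\sup_{t\in T}\ip{\xi}{t}^2.
\]
\item[Vector contraction] (\cite{Ma}). If $T\subset(\R^c)^m$ and the $g_i:\R^c\to\R$ are $L$-Lipschitz in $\ell_2$, then $\E\sup_{t\in T}\sum_i\xi_ig_i(t_i)\le\sqrt2L\,\E\sup_{t\in T}\sum_{i,k}\xi_{ik}t_{ik}$.
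\item[Concentration] (\cite[Theorem 6.10]{BLM}, \cite[Lemma 26.8]{SB}). Suppose $\norm{t}_2\le\nu$ on $T\subset\R^m$, and let $M=\sup_{t\in T}\ip{\xi}{t}$. Then $\Prob[M>\E M+u]\le e^{-u^2/(8\nu^2)}$ for $u\ge0$. If $T$ is finite, then $\E M\le\nu\sqrt{2\ln|T|}$.
\item[Covering] (\cite{ABCH}, \cite[Theorem 12.8]{AB}). For $T\subset[-1,1]^n$, let $\mathrm{fat}_\epsilon(T)$ be the largest size of a set $I\subseteq[n]$ with thresholds $(b_i)_{i\in I}$ such that, for every $y\in\{\pm1\}^I$, some $t\in T$ has $y_i(t_i-b_i)\ge\epsilon$ on $I$. For $0<\epsilon\le1$, the set $T$ has an $\epsilon$-cover in $\ell_\infty$ of log-cardinality at most $C(1+\mathrm{fat}_{\epsilon/4}(T))\ln^2(2n/\epsilon)$.
\end{description}
Integrating the tail bound gives, for $b\ge0$,
\begin{equation}\label{eq:tail}
\E[M-\E M-b]_+^2\le\int_0^\infty2u\,e^{-(b^2+u^2)/(8\nu^2)}\,du=8\nu^2e^{-b^2/(8\nu^2)}.
\end{equation}

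Our first lemma controls the remainder of one unit over all of its displacements. The parameters $R$ and $\tau$ are needed only for Theorem~\ref{thm:lip}.

\begin{lemma}\label{lem:unit}
Let $X\ne0$ and $z\in\R^m$. Let $\phi_i$ be $1$-Lipschitz, with $\phi_i(0)=0$ and $|\phi_i|\le|z_i|$ everywhere. For $R\in(0,\infty]$ and $\tau\ge0$, put
\[
\Phi(w)=\sum_{i=1}^m\xi_i\phi_i(\ip{w}{x_i}),\qquad
Y=\sup_{\norm{w}_2\le R}\Big\{|\Phi(w)|-\big(12\norm{X}_F+6\tau\norm{X}_2\big)\norm{w}_2\Big\}.
\]
Then $Y\ge0$ and $\E Y^2\le\rho^2e^{-\tau^2}$, where $\rho=\min\{\norm{z}_2,R\norm{X}_2\}$.
\end{lemma}

\begin{proof}
Taking $w=0$ shows $Y\ge0$. If $z=0$ then $Y=0$, so assume $\rho>0$. For $k\in\mathbb Z$ let
\[
r_k=2^k\rho/\norm{X}_2,\qquad M_k^\pm=\sup_{\norm{w}_2\le\min\{r_k,R\}}\pm\Phi(w).
\]
By contraction, $\E M_k^\pm\le r_k\E\norm{\sum_i\xi_ix_i}_2\le r_k\norm{X}_F$. The vectors $(\phi_i(\ip{w}{x_i}))_i$ in this supremum have norm at most
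\[
\min\{\norm{z}_2,\ R\norm{X}_2,\ r_k\norm{X}_2\}=\rho\min\{1,2^k\}.
\]
Let $t=5+3\tau$. Each $w\ne0$ satisfies $r_k/2<\norm{w}_2\le r_k$ for some $k$, and then
\[
\big(12\norm{X}_F+6\tau\norm{X}_2\big)\norm{w}_2\ge2\big(\norm{X}_F+t\norm{X}_2\big)\norm{w}_2\ge\E M_k^\pm+t2^k\rho.
\]
Thus $Y^2\le\sum_{k,\pm}[M_k^\pm-\E M_k^\pm-t2^k\rho]_+^2$. By~\eqref{eq:tail} and $t\ge5$,
\[
\E Y^2\le16\rho^2\Big(\sum_{k\le0}4^ke^{-t^2/8}+\sum_{k\ge1}e^{-4^kt^2/8}\Big)\le22\rho^2e^{-t^2/8}.
\]
Finally, $t^2/8\ge25/8+\tau^2$ and $e^{25/8}>22$.
\end{proof}

We now sum over the units, allowing each example to select its own output.

\begin{lemma}[Decomposition]\label{lem:dec}
For any $x_1,\dots,x_n\in\R^d$ and $k_1,\dots,k_n\in[c]$, with repetitions allowed,
\[
\E\sup_{f\in\calF_{P,A}}\sum_{i=1}^n\xi_if_{k_i}(x_i)\le14P\Big(\sum_i\norm{x_i}_2^2\Big)^{1/2}+2A\Big(\sum_i\norm{U^0x_i}_2^2\Big)^{1/2}.
\]
\end{lemma}

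\begin{proof}
Let $I_k=\{i:k_i=k\}$, $N_k^2=\sum_{i\in I_k}\norm{x_i}_2^2$ and $z_{ji}=\ip{u_j^0}{x_i}$. Outputs with $N_k=0$ contribute nothing and are omitted. Apply Lemma~\ref{lem:unit} to the points in $I_k$ and the functions $\phi_{z_{ji}}$ of~\eqref{eq:split}, with $R=\infty$ and $\tau=0$. Call the resulting variable $Y_{kj}$, and put
\[
Z_k=12N_k+\sup_{\norm{w}_2\le1}\Big|\sum_{i\in I_k}\xi_i[\ip{w}{x_i}]_+\Big|,\qquad
Q_{kj}=Y_{kj}+\Big|\sum_{i\in I_k}\xi_i[z_{ji}]_+\Big|.
\]
Contraction, Lemma~\ref{lem:unit} and the triangle inequality in $L^2$ give
\[
\E Z_k^2\le14^2N_k^2,\qquad \E Q_{kj}^2\le4\sum_{i\in I_k}z_{ji}^2.
\]
By~\eqref{eq:split} and positive homogeneity, every $u_j$ satisfies
\[
\Big|\sum_{i\in I_k}\xi_i[\ip{u_j}{x_i}]_+\Big|\le Z_k\norm{u_j-u_j^0}_2+Q_{kj}.
\]
Multiply by $|V_{kj}|$, sum over $k$ and $j$, and apply Cauchy--Schwarz:
\[
\sum_i\xi_if_{k_i}(x_i)\le\kappa(V,U)\Big(\sum_kZ_k^2\Big)^{1/2}+\norm{V}_F\Big(\sum_{k,j}Q_{kj}^2\Big)^{1/2}.
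\]
The variables $Z_k$ and $Q_{kj}$ do not depend on $(V,U)$. Take the supremum and use Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rad}]
The case $c=1$ is Lemma~\ref{lem:dec}. For $c\ge2$, use vector contraction and then Lemma~\ref{lem:dec} on all $mc$ pairs $(x_i,k)$. This gives
\[
m\Rad(\ell_\gamma\circ\calF_{P,A})\le\frac{2\sqrt c}{\gamma}\left(14P\norm{X}_F+2A\norm{U^0X}_F\right).
\]
It remains to prove the bound with $\ln^2(2m)$.

We may assume $c\le2m$. Indeed, if $c>2m$, rename the classes so that all sample labels lie in $[m]$. Given $f$, choose for each $i$ an output attaining $\max_{k\ne y_i}f_k(x_i)$. Permute rows $m+1,\dots,c$ of $V$ so that the chosen outputs lie in $[2m]$, and delete the rows after $2m$. This preserves the margins on the sample and increases neither $\kappa$ nor $\norm{V}_F$.

Points with $x_i=0$ have the same loss for all networks and can be discarded. Put
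\[
\lambda_i=P\norm{x_i}_2+A\norm{U^0x_i}_2,\qquad\tilde x_i=x_i/\lambda_i.
\]
Let $T$ be the set of arrays $(f_k(\tilde x_i))_{i,k}$ with $f\in\calF_{P,A}$. Their entries lie in $[-1,1]$, because $\norm{f(x)}_2\le A\norm{U^0x}_2+P\norm{x}_2$. If $n$ entries are shattered at scale $\epsilon$, Lemma~\ref{lem:dec} gives $n\epsilon\le16\sqrt n$. So $\mathrm{fat}_\epsilon(T)\le256/\epsilon^2$.

Let $J=\lceil\log_2\sqrt m\rceil$. The arrays have at most $2m^2$ entries. For $1\le j\le J$, the set $T$ therefore has a $2^{-j}$-cover $T_j$ in $\ell_\infty$ with $\ln|T_j|\le C4^j\ln^2(2m)$. Set $T_0=\{0\}$.

Define $\Psi(a)=(\ell_\gamma(\lambda_ia_{i,\cdot},y_i))_i$. By homogeneity, $\Psi$ maps the array of $f$ to its vector of losses. Also,
\[
\norm{\Psi(a)-\Psi(a')}_2\le2\norm{\lambda}_2\norm{a-a'}_\infty/\gamma.
\]
For $a\in T$, let $a^j$ be a nearest point of $T_j$, and write
\[
\Psi(a)=\Psi(0)+\sum_{j=1}^J\big(\Psi(a^j)-\Psi(a^{j-1})\big)+\big(\Psi(a)-\Psi(a^J)\big).
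\]
The $j$th increment takes at most $|T_j||T_{j-1}|$ values, each of norm at most $6\cdot2^{-j}\norm{\lambda}_2/\gamma$. Use the bound for finite sets on the increments, and Cauchy--Schwarz on the last term:
\[
m\Rad(\ell_\gamma\circ\calF_{P,A})\le\frac{C\norm{\lambda}_2}{\gamma}\left(J\ln(2m)+2^{-J}\sqrt m\right)\le\frac{C\norm{\lambda}_2\ln^2(2m)}{\gamma}.
\]
Since $\norm{\lambda}_2\le P\norm{X}_F+A\norm{U^0X}_F$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

We first replace the two empirical norms by deterministic quantities. This lets us take a union bound over a single parameter, at a cost that the main term absorbs.

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $\eta=8\ln(4/\delta)/m$. If $\eta\ge1$ the claim is trivial for large $C$, so assume $\eta<1$. Put $g_1(x)=\norm{x}_2$ and $g_2(x)=\norm{U^0x}_2$. For $l=1,2$, choose a quantile $t_l\ge0$ with $\Prob[g_l>t_l]\le\eta\le\Prob[g_l\ge t_l]$, and let
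\[
b_l^2=\E\min\{g_l,t_l\}^2\ge\eta t_l^2.
\]
If $t_l>0$, the variables $\min\{g_l(x_i),t_l\}^2/t_l^2$ lie in $[0,1]$ and have mean at least $\eta$. By the multiplicative Chernoff bound, their sum is below half its mean with probability at most $e^{-m\eta/8}=\delta/4$. If $t_l=0$ then $b_l=0$. So with probability at least $1-\delta/2$,
\begin{equation}\label{eq:emp}
b_1\le\sqrt{2/m}\,\norm{X}_F,\qquad b_2\le\sqrt{2/m}\,\norm{U^0X}_F.
\end{equation}

Let $\mathcal X_0=\{x:g_1(x)\le t_1,\ g_2(x)\le t_2\}$, which has probability at least $1-2\eta$. Define
\[
\Gamma(V,U)=\frac{\Lambda}{\gamma}\big(\kappa(V,U)b_1+\norm{V}_Fb_2\big).
\]
For an integer $k\ge1$, let $\calH_k$ consist of the functions $\ell_\gamma(V[Ux]_+,y)\one[x\in\mathcal X_0]$ with $\Gamma(V,U)\le k$. This class does not depend on the sample. Its networks belong to $\calF_{P,A}$ with $P=k\gamma/(\Lambda b_1)$ and $A=k\gamma/(\Lambda b_2)$. Apply Theorem~\ref{thm:rad} to the sample points that lie in $\mathcal X_0$, noting that $\Lambda$ is nondecreasing in the sample size. Since $\E\sum_ig_l(x_i)^2\one[x_i\in\mathcal X_0]\le mb_l^2$, Jensen's inequality gives
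\[
\E_\calS\Rad(\calH_k)\le Ck/\sqrt m.
\]
If some $b_l=0$, the corresponding term of Theorem~\ref{thm:rad} vanishes almost surely. The same estimate then follows by letting $P$ or $A$ increase to infinity.

Apply~\eqref{eq:standard} to each $\calH_k$ with failure probability $2^{-k-1}\delta$. With probability at least $1-\delta/2$, for all $k$ and all networks with $\Gamma\le k$,
\[
L_0(f)\le\hat L_\gamma(f)+2\eta+\frac{Ck}{\sqrt m}+\sqrt{\frac{k\ln2+\ln(2/\delta)}{2m}}.
\]
Take $k=\lfloor\Gamma\rfloor+1$, and use $\sqrt k\le k$, $\eta\le\sqrt\eta$ and~\eqref{eq:emp}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lip}}

Without homogeneity, rescaling a unit changes its activation. As in~\cite{VSS}, we handle this by taking a supremum over all Lipschitz activations. The covering argument of~\cite{GRS,VSS} loses a factor $\ln^{3/2}m$ at this step, and generic chaining avoids the loss. For bounded $T\subset\R^m$, let
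\[
\gamma_2(T)=\inf\ \sup_{t\in T}\sum_{n\ge0}2^{n/2}\operatorname{dist}(t,T_n).
\]
Here the distance is Euclidean, and the infimum is over sets $T_n\subset\R^m$ with $|T_0|=1$ and $|T_n|\le2^{2^n}$. The generic chaining bound and the majorizing measure theorem \cite[Chapter 2]{T} state that, for a standard Gaussian vector $\mathbf g$,
\begin{equation}\label{eq:mm}
\E\sup_{t\in T}\ip{\xi}{t}\le C\gamma_2(T),\qquad\gamma_2(T)\le C\,\E\sup_{t\in T}\ip{\mathbf g}{t}.
\end{equation}

\begin{lemma}\label{lem:link}
Let $\mathcal L$ be the set of $1$-Lipschitz functions $\psi:\R\to\R$ with $\psi(0)=0$. If $\max_i\norm{x_i}_2\le B$, then
\[
\E\sup_{\psi\in\mathcal L,\ \norm{w}_2\le1}\sum_i\xi_i\psi(\ip{w}{x_i})\le CB\sqrt m.
\]
\end{lemma}

\begin{proof}
The set $T=\{X^\top w:\norm{w}_2\le1\}\subset[-B,B]^m$ has $\E\sup_T\ip{\mathbf g}{t}\le\norm{X}_F\le B\sqrt m$. By~\eqref{eq:mm}, there are sets $T_n$ as above with $\sum_n2^{n/2}\operatorname{dist}(t,T_n)\le CB\sqrt m$ for all $t\in T$.

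For $n\ge1$, split $[-B,B]$ into $2^n$ intervals of length $a=2B2^{-n}$. Let $\mathcal L_n\subset\mathcal L$ consist of the functions that have slope $\pm1$ on each interval and slope zero outside $[-B,B]$. Then $|\mathcal L_n|=2^{2^n}$. Given $\psi\in\mathcal L$, choose the slopes one at a time, moving outwards from zero, so that the error at each grid point is at most $a$. This is possible because the next value of $\psi$ is within $2a$ of the current value of the approximation. The error is then at most $2a$ on all of $[-B,B]$.

Let $S_0=S_1=\{0\}$ and $S_{n+1}=\{\psi(t):\psi\in\mathcal L_n,\ t\in T_n\}$ for $n\ge1$, with $\psi$ applied coordinatewise. Then $|S_{n+1}|\le2^{2^{n+1}}$. For $\psi\in\mathcal L$ and $t\in T$, we have $\norm{\psi(t)}_2\le B\sqrt m$ and
\[
\operatorname{dist}(\psi(t),S_{n+1})\le4B\sqrt m\,2^{-n}+\operatorname{dist}(t,T_n)\qquad(n\ge1).
\]
Summing with weights $2^{(n+1)/2}$ gives $\gamma_2(\{\psi(t):\psi\in\mathcal L,\ t\in T\})\le CB\sqrt m$. Now apply~\eqref{eq:mm}.
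\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Let $\sigma_0=\sigma-\sigma(0)$, and define $\phi_z$ by
\[
\sigma(z+t)=\sigma(z)+\sigma_0(t)+2\phi_z(t).
\]
Then $\phi_z$ is $1$-Lipschitz, $\phi_z(0)=0$, and $2|\phi_z(t)|\le|\sigma(z+t)-\sigma(t)|+|\sigma(z)-\sigma(0)|\le2|z|$. Let $Y_j$ be the variable of Lemma~\ref{lem:unit} for the functions $\phi_{z_{ji}}$, where $z_{ji}=\ip{u_j^0}{x_i}$, with $\tau=\sqrt{\ln(1+\heff)}$. Since $\norm{X}_2\le\norm{X}_F$,
\[
A^2\sum_j\E Y_j^2\le P^2\norm{X}_F^2\frac{\heff}{1+\heff}\le P^2\norm{X}_F^2.
\]
Put $Z=\sup_{w\ne0}|\sum_i\xi_i\sigma_0(\ip{w}{x_i})|/\norm{w}_2$. As in Lemma~\ref{lem:dec}, every $f\in\calF^\sigma_{P,A,R}$ satisfies
\[
\sum_i\xi_if(x_i)\le A\Big\lVert\sum_i\xi_i\sigma(U^0x_i)\Big\rVert_2+P\big(Z+24\norm{X}_F+12\tau\norm{X}_2\big)+2A\Big(\sum_jY_j^2\Big)^{1/2}.
\]
Taking expectations,
\[
m\Rad(\calF^\sigma_{P,A,R})\le A\norm{\sigma(U^0X)}_F+P\big(\E Z+26\norm{X}_F+12\tau\norm{X}_2\big).
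\]
The functions $t\mapsto\pm\sigma_0(at)/a$ belong to $\mathcal L$ for all $a>0$, so Lemma~\ref{lem:link} gives $\E Z\le CB\sqrt m$. For ReLU, homogeneity and contraction give $\E Z\le2\norm{X}_F$.
\end{proof}

\subsection{Proofs of the Two Layer Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the Khintchine--Kahane inequality $\E\norm{\sum_i\xi_ia_i}_2\ge(\frac12\sum_i\norm{a_i}_2^2)^{1/2}$~\cite{LO}. Taking $U=U^0$ and optimizing over $V$ gives $m\Rad\ge A\norm{[U^0X]_+}_F/\sqrt2$.

Next take $0<\epsilon\le A$, $V=\pm\epsilon e_1^\top$ and $u_1=u_1^0+Pw/\epsilon$ with $\norm{w}_2\le1$. These networks lie in $\calF_{P,A}$, and converge on the sample to $\pm P[\ip{w}{x}]_+$ as $\epsilon\to0$. Since $t=[t]_+-[-t]_+$,
\[
m\Rad\ge\frac P2\,\E\Big\lVert\sum_i\xi_ix_i\Big\rVert_2\ge\frac{P\norm{X}_F}{2\sqrt2}.
\]
Together the two bounds give $P\norm{X}_F+A\norm{[U^0X]_+}_F\le3\sqrt2\,m\Rad\le5m\Rad$.
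\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
We use Lupanov's decomposition of a bipartite graph into complete bipartite graphs~\cite{Lu}. Let $n=s2^s$, so that $m=n^2$. The sample consists of the points $x_{ab}=(e_a,e_b,1)\in\R^{2n+1}$ for $a,b\in[n]$, all with the same label. Take $U=U^0=I$, $\gamma=1/2$ and $P=A=\sqrt{3m/s}$.

Split $[n]$ into $2^s$ blocks of size $s$. Index the $4^s$ incorrect classes by pairs $(Q,T)$, where $Q$ is a block and $T\subseteq Q$. Given $E\subseteq[n]^2$, let
\[
B_{Q,T}=\big\{b\in[n]:\{a\in Q:(a,b)\in E\}=T\big\}.
\]
Let row $(Q,T)$ of $V$ be $(\one_T,\one_{B_{Q,T}},0)$, and let the row of the correct class be $(0,0,3/2)$. For each block, $\sum_T|T|\le n$ and $\sum_T|B_{Q,T}|=n$. Hence $\norm{V}_F^2\le2m/s+9/4\le A^2$.

The largest incorrect score at $x_{ab}$ is $2$ if $(a,b)\in E$, and at most $1$ otherwise. So the vector of losses is $\one_E$. Since $E$ is arbitrary, the Rademacher complexity is $1/2$. Finally, $\norm{X}_F=\norm{U^0X}_F=\sqrt{3m}$, so $(P\norm{X}_F+A\norm{U^0X}_F)/(\gamma m)=12/\sqrt s$.
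\end{proof}

\subsection{Proof of the Three Layer Lower Bound}

Let $G=\F_q^r$, $n=q^r$ and $D=\binom{r+q-2}{r}$. Identify the additive group of $G$ with $\F_2^{\log_2n}$, and put $\chi_a(b)=(-1)^{a\cdot b}$ using the binary inner product. The Hadamard matrix $H=(\chi_a(b)/\sqrt n)_{a,b\in G}$ is symmetric and orthogonal. With products of vectors taken coordinatewise, every $w\in\R^G$ satisfies
\begin{equation}\label{eq:shift}
(H(\chi_aw))(b)=(Hw)(a+b).
\end{equation}
A ReLU layer can multiply $w$ by $\chi_a$ provided that $w$ has bounded entries. The next lemma gives a locally decodable encoding whose Fourier transform is close to such a vector.

\begin{lemma}[Encoding]\label{lem:code}
There are a set $I\subseteq G$ of size $\lfloor D/2\rfloor$ and vectors $\theta_a\in\{\pm1\}^G$, $a\in I$, with the following property. For every $y\in\{\pm1\}^I$ there are $g\in\{\pm1\}^G$ and $w\in\R^G$ such that
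\begin{gather}
\theta_a(b)\prod_{t\in\F_q\setminus\{0\}}g(a+tb)=y_a\qquad\text{for all }a\in I,\ b\in G,\label{eq:decode}\\
\norm{w}_\infty\le q,\qquad\norm{w}_2\le\sqrt n,\qquad\norm{Hw-g}_2\le\frac{2\sqrt n}{3q}.\label{eq:flat}
\end{gather}
\end{lemma}

\begin{proof}
The polynomials of total degree at most $q-2$ in $r$ variables form a $D$-dimensional space of functions $G\to\F_q$. So there is a set $I_0\subseteq G$ of size $D$ on which their values can be prescribed freely. We have $\sum_{t\in\F_q}t^j=0$ for $0\le j\le q-2$, and the characteristic is two. Hence every such polynomial $p$ satisfies
\[
p(a)=\sum_{t\ne0}p(a+tb)\qquad\text{for all }a,b\in G.
\]
Fix an $\F_2$-linear map $\pi:\F_q\to\F_2$ with $\pi(1)=1$. For each $y\in\{\pm1\}^{I_0}$, fix a polynomial $p_y$ in this space with $(-1)^{\pi(p_y(a))}=y_a$ on $I_0$.

Draw one uniform mask $\eta\in\{\pm1\}^G$, and put
\[
g_y(b)=\eta(b)(-1)^{\pi(p_y(b))},\qquad\theta_a(b)=\prod_{t\ne0}\eta(a+tb).
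\]
For every mask, \eqref{eq:decode} holds for $g_y$ at all $a\in I_0$.

Let $w_y$ be $Hg_y$ with each coordinate clipped to $[-q,q]$. The first two bounds in~\eqref{eq:flat} always hold. For fixed $y$, the vector $g_y$ is uniform on $\{\pm1\}^G$, so each coordinate of $Hg_y$ has fourth moment at most $3$. Since $[|u|-q]_+\le u^2/(4q)$,
\[
\E\norm{Hw_y-g_y}_2^2=\E\norm{w_y-Hg_y}_2^2\le\frac{3n}{16q^2}.
\]
By Markov's inequality, the third bound in~\eqref{eq:flat} fails with probability at most $27/64<1/2$. We can therefore fix a mask for which at least $2^{D-1}$ of the vectors $y$ satisfy~\eqref{eq:flat}.

The Sauer--Shelah lemma says that a subset of $\{\pm1\}^D$ with more than $\sum_{i<k}\binom Di$ elements realizes all patterns on some $k$ coordinates. For $k=\lfloor D/2\rfloor$ this sum is less than $2^{D-1}$. Applying the lemma to the vectors $y$ that satisfy~\eqref{eq:flat} gives the set $I\subseteq I_0$.
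\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
We build an unnormalized network that decodes one labeling $y\in\{\pm1\}^I$, and then store $K$ labelings and rescale. Let $g$ and $w$ be given by Lemma~\ref{lem:code}.

\emph{First hidden layer.} Define vectors in $(\R^G)^6$ by
\[
\zeta_a=(q\chi_a,\,-q\chi_a,\,q\chi_a,\,-q\chi_a,\,\one+\theta_a,\,\one),\qquad
\Delta=(w,\,-w,\,-w,\,w,\,0,\,0).
\]
Both have norm at most $N=3q\sqrt n$, and $\zeta_a$ does not depend on $y$. Let $o=(o_1,\dots,o_6)=[\zeta_a+\Delta]_+$. Since $\norm{w}_\infty\le q$,
\[
o_1+o_2=|q\chi_a+w|=q\one+\chi_aw,\qquad o_3+o_4=|q\chi_a-w|=q\one-\chi_aw.
\]
Also $o_5-o_6=\theta_a$ and $o_6=\one$. The linear map $Lo=\frac12H(o_1+o_2-o_3-o_4)$ has norm one, and by~\eqref{eq:shift} it gives $(Lo)(b)=(Hw)(a+b)$.

\emph{Second hidden layer.} Let $c_0=-1$ and $c_j=2(-1)^{j+1}$ for $1\le j<q$. The function
\[
\psi(u)=1+\sum_{j=0}^{q-1}c_j[u+q-2j]_+
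\]
is $1$-Lipschitz, and $\psi(-q+2j)=(-1)^j$ for $0\le j\le q$. As $q$ is even, $\psi$ maps the sum of any $q$ signs to their product. Define a linear map $\Sigma$ by
\[
(\Sigma o)(b)=\sum_{t\ne0}(Lo)(tb)+o_5(b)-o_6(b).
\]
Let $\tilde W$ map $o$ to the $q$ blocks $\Sigma o+(q-2j)o_6$, $0\le j<q$, followed by the block $o_6$. Let $\tilde v$ have the value $c_j/n$ throughout block $j$, and $1/n$ throughout the last block. Neither $\tilde W$ nor $\tilde v$ depends on $a$ or $y$, and
\[
F:=\ip{\tilde v}{[\tilde W[\zeta_a+\Delta]_+]_+}=\frac1n\sum_{b\in G}\psi\Big(\theta_a(b)+\sum_{t\ne0}(Hw)(a+tb)\Big).
\]
If $Hw$ is replaced by $g$, every summand equals $y_a$ by~\eqref{eq:decode}. For $t\ne0$, the map $b\mapsto a+tb$ permutes $G$. Therefore
\[
|F-y_a|\le\frac{q-1}{n}\norm{Hw-g}_1\le\frac{q-1}{\sqrt n}\norm{Hw-g}_2\le\frac23,
\]
and so $y_aF\ge1/3$.

\emph{Norms.} Each map $o\mapsto((Lo)(tb))_b$ with $t\ne0$ is $L$ followed by a permutation. Block $j$ of $\tilde W$ thus has norm at most $(q-1)+1+|q-2j-1|\le2q$, and the last block has norm one. Hence
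\[
W=\frac{\tilde W}{2q\sqrt{q+1}},\qquad v=\frac{\tilde v}{2\sqrt{(q+1)/n}}
\]
satisfy $\norm{W}_2\le1$ and $\norm{v}_2\le1$. The hidden layers have $6n$ and $(q+1)n$ units, and both numbers are at most $2q^{r+1}$.

\emph{The shattered set.} For $a\in I$ and $l\in[K]$, take
\[
x_{a,l}=\frac1{\sqrt2}\left(\zeta_a/N,\ e_l\right)\in\R^{6n+K},\qquad
U^0=\frac1{\sqrt{2K}}\begin{bmatrix}\mathrm{Id}_{6n}&0\end{bmatrix}.
\]
These points lie in the unit ball. Given labels $(y_{a,l})$, let $\Delta_l$ be the vector $\Delta$ built for the labeling $(y_{a,l})_{a\in I}$, and set
\[
U=\frac1{\sqrt{2K}}\begin{bmatrix}\mathrm{Id}_{6n}&\Delta_1/N&\cdots&\Delta_K/N\end{bmatrix}.
\]
Then $\norm{U-U^0}_F^2\le1/2$, $\norm{U}_2^2\le(1+K)/(2K)\le1$, and $Ux_{a,l}=(\zeta_a+\Delta_l)/(2N\sqrt K)$. By positive homogeneity,
\[
y_{a,l}\ip{v}{[W[Ux_{a,l}]_+]_+}\ge\frac{1/3}{2N\sqrt K\cdot2q\sqrt{q+1}\cdot2\sqrt{(q+1)/n}}=\frac1{72q^2(q+1)\sqrt K}\ge\frac1{90q^3\sqrt K}.
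\]
This holds for every labeling of the $K\lfloor D/2\rfloor$ points.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
In both parts we choose $q$ first, and let $r$ be the largest integer with $2q^{r+1}\le h$. Then $q^r>h/(2q^2)$ and $r\le\ln h$.

(a) Let $q$ be the power of two with $(\ln h)^{2/\epsilon}\le q<2(\ln h)^{2/\epsilon}$. For large $h$ we have $2\le r\le q^{\epsilon/2}$, so
\[
D\ge(q/r)^r\ge(q^r)^{1-\epsilon/2}\ge\frac{h^{1-\epsilon/2}}{2q^2}.
\]
For large $h$ we also have $90q^3\le(\ln h)^{7/\epsilon}\le1/\gamma$. Thus $K=\lfloor(90q^3\gamma)^{-2}\rfloor\ge1$, and Theorem~\ref{thm:three} gives margin at least $\gamma$. The number of points is at least $h^{1-\epsilon/2}/(Cq^8\gamma^2)$, which exceeds $h^{1-\epsilon}/\gamma^2$ for large $h$. The input dimension is $6q^r+K\le h+\gamma^{-2}$.

(b) Fix a power of two $q\ge p+3$, and take $K=1$ and $\gamma_p=1/(90q^3)$. For large $h$ we have $r\ge\ln h/(2\ln q)$. Since $D\ge r^{q-2}/(q-2)!$ and $q-2>p$, it follows that $\lfloor D/2\rfloor\ge(\ln h)^p$ for large $h$.
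\end{proof}

\end{document}
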